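# Near Optimal Projection with an Enlarged Support for Signal Recovery under Totally Nonnegative Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal space methods recover signals that are sparse in a coherent dictionary, provided that a near optimal projection onto such signals can be computed. We construct such a projection, with an enlarged support, for every $d\times n$ dictionary whose minors are all nonnegative. This class includes Gaussian blurs, real exponentials, Cauchy kernels and splines on arbitrary grids. For any input, a randomized polynomial time algorithm selects $O(k^5+k^2\log(d/\epsilon))$ atoms whose squared error is at most $1+\epsilon$ times that of the best $k$ atoms. Nothing is assumed about separation, signs, conditioning or the noise level. As a result, signal space iterative hard thresholding recovers all $k$-sparse signals stably, with no projection oracle, under a $\mathbf D$-RIP of the corresponding order. For Kronecker products of a fixed number of such dictionaries the same holds with a larger polynomial. Some enlargement of the support is necessary, since with exactly $k$ atoms the task is NP-hard.**

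## I. Introduction

Let $\mathbf x_0=\mathbf D\boldsymbol\alpha_0$, where $\mathbf D\in\mathbb R^{d\times n}$ is a dictionary and $\|\boldsymbol\alpha_0\|_0\le k$. We observe $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$ with $\mathbf M\in\mathbb R^{m\times d}$. If the atoms are strongly correlated then $\boldsymbol\alpha_0$ cannot be estimated stably. The signal $\mathbf x_0$ still can, as long as $\mathbf M$ has the $\mathbf D$-RIP [3].

Signal space CoSaMP [2] and the signal space iterative hard thresholding (SSIHT) of Giryes and Elad [1] were designed for this task; see also [4]. SSIHT is recalled in Algorithm 1, where $\mathbf P_S$ is the orthogonal projection onto the span of the atoms in $S$.

> **Algorithm 1** SSIHT [1]
>
> Set $\hat{\mathbf x}^0=\mathbf 0$. For $t=0,1,\ldots$:
> 1. $\mathbf g=\hat{\mathbf x}^t+\mu\mathbf M^*(\mathbf y-\mathbf M\hat{\mathbf x}^t)$.
> 2. $\hat{\mathbf x}^{t+1}=\mathbf P_S\mathbf g$, where $S=\hat{\mathcal S}_k(\mathbf g)$.

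The guarantee in [1] assumes that the selection rule $\hat{\mathcal S}_k$ is almost as good as exhaustive search. Its approximation constant must be within roughly $1/\sigma_{\mathbf M}^2$ of one, where $\sigma_{\mathbf M}$ is the largest singular value of $\mathbf M$. Giryes and Elad left open which dictionaries admit an efficient rule of this kind. Later work allowed the rule to return more than $k$ atoms [5], [6], and we do the same.

For general dictionaries the projection is NP-hard [7]. Under a standard complexity assumption it stays hard when the support may grow by a factor $2^{\log^{1-\delta}n}$ [8]. General purpose algorithms enlarge the support by a restricted condition number [9], and this dependence is conditionally optimal [10]. For fixed $k$ and no conditioning assumption, the method of [11] improves on exhaustive search only by a factor $n^{\Omega(1/k)}$.

The coherent dictionaries of deconvolution and Laplace inversion have therefore been treated under additional assumptions. Convex methods need nonnegative coefficients [12], [13] or separated atoms [14]. Prony-type methods [15] and gap-free Fourier interpolation [16] rely on special algebraic or Fourier structure.

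We show that one property shared by many of these dictionaries is enough: *all minors of $\mathbf D$ are nonnegative*. Such dictionaries may contain nearly parallel atoms and small linearly dependent sets. Under this assumption we obtain the following, all by randomized polynomial time algorithms.

- A projection with constant $1+\epsilon$ that uses $O(k^5+k^2\log(d/\epsilon))$ atoms (Theorem 4.1). This number depends neither on $n$, nor on the entries of $\mathbf D$, nor on the input.
- Stable recovery by SSIHT under a $\mathbf D$-RIP of order $O(k^5+k^2\log(d(1+\sigma_{\mathbf M})))$ (Theorem 4.2).
- Exact recovery of every signed $k$-sparse $\boldsymbol\alpha$ from $\mathbf D\boldsymbol\alpha$, if the minors are positive and $d\ge Ck^3$ for an absolute constant $C$ (Corollary 4.3).

We know of no earlier polynomial time algorithm for this class, even for the last, noiseless, task.

Section II collects definitions and classical facts. Section III describes the projection and Section IV proves its guarantees. Section V treats Kronecker products and the hardness of using exactly $k$ atoms.

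## II. Preliminaries

The columns of $\mathbf D$ are $\mathbf d_1,\ldots,\mathbf d_n$, and $V_T$ is the span of those indexed by $T$. We call $T$ *independent* if these columns are linearly independent. Submatrices always keep the original order of rows and columns. Sign changes are counted after discarding zeros. We write
$$\eta_k(\mathbf z)=\min_{|T|\le k}\|\mathbf z-\mathbf P_T\mathbf z\|_2 .$$
Polynomial time means polynomially many arithmetic operations and comparisons, and polynomial bit complexity for rational data.

*Definition 2.1 ([3]):* The $\mathbf D$-RIP constant $\delta_s$ of $\mathbf M$ is the least $\delta$ such that $(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf M\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$ whenever $\mathbf x\in V_T$ and $|T|\le s$.

*Definition 2.2 ([1], [5]):* A set $S$ gives a *near optimal projection* of $\mathbf z$ with constant $C_k$ and size $s$ if $|S|\le s$ and
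$$\|\mathbf z-\mathbf P_S\mathbf z\|_2^2\le C_k\,\eta_k(\mathbf z)^2. \tag{1}$$

*Definition 2.3:* A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. It is *totally positive* (TP) if they are all positive.

For arbitrary increasing sequences $(u_i)$ and $(t_j)$, the following matrices are TN [17]:

- the Gaussian blur $\exp(-(u_i-t_j)^2)$;
- the exponentials $\exp(u_it_j)$;
- the Cauchy kernel $1/(u_i+t_j)$, for positive arguments;
- the truncated powers $(u_i-t_j)_+^\nu$, for integers $\nu\ge1$, and B-spline collocation matrices.

*Definition 2.4 (Problem $\mathcal P$):* We are given $k\ge1$, a TN dictionary $\mathbf D$, a matrix $\mathbf M$ and $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$. Here $\mathbf x_0$ has a $k$-sparse representation and $\mathbf e$ is arbitrary. The task is to estimate $\mathbf x_0$.

We use the following classical results.

*Theorem 2.5 (see [17], [18]):*

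(a) A product of TN matrices is TN.

(b) Every TN matrix is a limit of TP matrices.

(c) A linear combination of $r$ columns of a TN matrix has at most $r-1$ sign changes.

(d) Every symmetric TN matrix equals $\mathbf B^*\mathbf B$ for some TN matrix $\mathbf B$.

Part (d) is usually stated for TP matrices, whose Cholesky factor is TN. The general case follows by taking a convergent subsequence of these factors, because the standard proof of (b) preserves symmetry. That proof alternately multiplies on both sides by $(\theta^{(i-j)^2})_{i,j}$, with $\theta>0$ small, and slightly increases the top left entry.

*Theorem 2.6 (Rado, Edmonds; see [19]):* Let $H$ be independent and let $I_1,\ldots,I_\ell$ be disjoint sets of columns. Suppose that adding any $j$ of these sets to $H$ raises the dimension of the span by at least $jc$. Then there are $Q_i\subseteq I_i$ with $|Q_i|=c$ such that $H\cup Q_1\cup\dots\cup Q_\ell$ is an independent disjoint union. They can be found in polynomial time.

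## III. Projection for Totally Nonnegative Dictionaries

The projection has two stages. The first finds a support whose error is within a large factor of $\eta_k(\mathbf z)$. This factor depends only on $k$ and $d$. The second stage removes the excess error geometrically.

To motivate the first stage, let $\mathbf A$ be TP with $r+1$ rows and let $|T|=r-1$. If $\mathbf z$ is the $t$-th column of $\mathbf A$, then $\det[\mathbf A_{T\cup\{a\}},\mathbf z]$ changes sign exactly when $a$ passes $t$. So the sign change locates the atom. If $\mathbf z$ combines several atoms, the sign change may occur far from all of them. We show that this is unlikely when $T$ is a union of runs of suitably random lengths. We also show that one random test matrix makes these signs insensitive to noise, however ill conditioned $\mathbf D$ is.

Algorithm 2 uses this to find a set $B$ of small weight that probably contains an optimal atom. Repeatedly doubling the weights of such sets is Clarkson's reweighting method [20]. The parameters are
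$$L=16k,\qquad K=8kL,\qquad p_0=4LK+1,\qquad C_0=\sqrt d\,\exp(7p_0).$$
In particular $p_0=O(k^3)$.

> **Algorithm 2** Localization round
>
> **Require:** $k$, $\mathbf D$, $\mathbf z$, and positive column weights with sum $\bar w$.
> **Ensure:** a candidate support $S$ and a set of columns $B$.
>
> 1. Mark the columns at which the running sum of the weights first reaches $\bar w/L,2\bar w/L,\ldots,\bar w$. The marked singletons and the maximal unmarked stretches partition the columns into at most $2L$ intervals.
> 2. Choose a family $\mathcal J$ of these intervals that maximizes $2K|\mathcal J|-\dim V_{\bigcup\mathcal J}$. Let $H\subseteq\bigcup\mathcal J$ index a basis of $V_{\bigcup\mathcal J}$. Call the other intervals *live*, and list them from left to right as $I_1,\ldots,I_\ell$.
> 3. Choose $Q_i\subseteq I_i$ with $|Q_i|=2K$ such that $S=H\cup Q_1\cup\dots\cup Q_\ell$ is independent. If $\mathbf z\in V_S$ or $\ell\le2$, return $S$ and the union $B$ of the first $\min(\ell,2)$ live intervals.
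> 4. Let $p=|S|+1$. Let $R$ be the set of $p$ pivot rows in Gaussian elimination with partial pivoting on $[\mathbf D_S,\mathbf z]$.
> 5. Draw $\xi_1,\ldots,\xi_\ell$ independently and uniformly from $\{0,\ldots,K-1\}$, with indices read modulo $\ell$. Let $T$ consist of $H$ and the first $K+\xi_i-\xi_{i-1}$ elements of each $Q_i$. Let $T_i$ be $T$ together with the next element of $Q_i$. Each $T_i$ has $r=|H|+\ell K+1$ elements.
> 6. Draw $u_1,\ldots,u_p$ independently and uniformly from $8L$ equally spaced points running from $-1$ to $1$. Let $\mathbf F_0=(j^{\,i})_{0\le i<r,\,1\le j\le p}$. Form $\mathbf F$ by appending to $\mathbf F_0$ the row $f_j=\binom jr+2^{-r-1}u_j$.
> 7. Compute $\chi_i=\det(\mathbf F[\mathbf D_{R,T_i},\mathbf z_R])$ for all $i$. Take the first $i<\ell$ with $\chi_i\chi_{i+1}<0$, or $i=\ell$ if there is none. Return $S$ and $B=I_i\cup I_{i+1}$.

Step 2 minimizes a submodular function, so it takes polynomial time [19]. The optimality of $\mathcal J$ gives the hypothesis of Theorem 2.6 with $c=2K$, so Step 3 can be carried out.

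The second stage is a greedy pursuit whose moves are pairs of windows of consecutive atoms. Given a support $S$, the *window* $W_a$ is the longest interval $\{a,\ldots,b\}$ with
$$\dim V_{S\cup W_a}\le\dim V_S+k .$$
Its right endpoint is nondecreasing in $a$.

> **Algorithm 3** Near optimal projection
>
> **Require:** $k$, $\mathbf D$, $\mathbf z$ and $\epsilon,\gamma\in(0,1)$.
>
> 1. Set all weights to one. Repeat $N=\lceil21k\ln n+8\ln(1/\gamma)\rceil$ times: run Algorithm 2 and double the weights in $B$. Keep the candidate $S$ with the smallest $\|\mathbf z-\mathbf P_S\mathbf z\|_2$.
> 2. Repeat $\lceil k\ln(C_0^2/\epsilon)\rceil$ times: find $a,b$ that maximize $\|\mathbf P_{S\cup W_a\cup W_b}\mathbf z\|_2$, and extend $S$ to a basis of $V_{S\cup W_a\cup W_b}$.
>
> Return $S$.

## IV. Algorithms Guarantees

*Theorem 4.1:* Let $\mathbf D$ be TN and let $\mathbf z\in\mathbb R^d$ be arbitrary. Algorithm 3 runs in time polynomial in the input size, $\log(1/\epsilon)$ and $\log(1/\gamma)$. With probability at least $1-\gamma$ it gives a near optimal projection of $\mathbf z$ with constant $C_k=1+\epsilon$ and size
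$$s=p_0+2k\lceil k\ln(C_0^2/\epsilon)\rceil=O\big(k^5+k^2\log(d/\epsilon)\big). \tag{2}$$

*Theorem 4.2:* Consider the problem $\mathcal P$. Put $\epsilon=(20(1+\sigma_{\mathbf M}))^{-2}$, let $s$ be as in (2), and suppose that $\delta_{2s}\le1/4$. Run SSIHT with $\mu=4/5$ and with Algorithm 3 as $\hat{\mathcal S}_k$. Then, with probability at least $1-t\gamma$,
$$\|\hat{\mathbf x}^t-\mathbf x_0\|_2\le1.3\cdot0.9^t\|\mathbf x_0\|_2+25\|\mathbf e\|_2. \tag{3}$$

Any upper bound on $\sigma_{\mathbf M}$ may be used in its place. A normalized Gaussian matrix has $\sigma_{\mathbf M}=O(\sqrt d)$ with high probability, and $O(s\log n)$ rows give the $\mathbf D$-RIP [3]. Thus $O((k^5+k^2\log d)\log n)$ Gaussian measurements suffice for every TN dictionary.

*Corollary 4.3:* Let $\mathbf D$ be TP with $d\ge p_0+k$. Every $k$-sparse $\boldsymbol\alpha$ can be recovered exactly from $\mathbf D\boldsymbol\alpha$ in randomized polynomial time.

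The proofs rest on two lemmas for each stage. The first lemma is a rule of signs. It says that moving atoms of a trial support between two intervals rarely changes the sign of the determinant, unless the two intervals separate the true atoms from each other.

*Lemma 4.4:* Let $\mathbf A\in\mathbb R^{(r+1)\times n}$ be a limit of matrices whose minors of order $r+1$ are all positive. Let $I,I'$ be disjoint intervals. Take distinct $a_1,\ldots,a_J\in I$, distinct $b_1,\ldots,b_J\in I'$, and a set $Z$ of $r-J$ other indices. Put
$$Z_j=Z\cup\{a_1,\ldots,a_j\}\cup\{b_1,\ldots,b_{J-j}\},\qquad 0\le j\le J .$$
Let $\boldsymbol\alpha$ be $k$-sparse and vanish on $I\cup I'$. Suppose that either none of its support lies between $I$ and $I'$ (set $\sigma=1$), or all of it does (set $\sigma=-1$). Let $\phi_j=\det[\mathbf A_{Z_j},\mathbf A\boldsymbol\alpha]$. Then $\sigma\phi_j\phi_{j+1}<0$ for at most $k-1$ values of $j$.

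*Proof:* Strict inequalities survive small perturbations, so we may assume that the minors of order $r+1$ are positive. Then, for $|Y|=r$,
$$\operatorname{sign}\det[\mathbf A_Y,\mathbf A_t]=\operatorname{sign}\prod_{y\in Y}(t-y). \tag{4}$$
Let $\nu$ be the number of support indices outside $Z$. If $\nu=0$, all $\phi_j$ vanish. For $\nu\ge1$ we show by induction that the sequence $\sigma^j\phi_j$ has at most $\nu-1$ sign changes.

Pick such an index $t$ and put $g_j=\det[\mathbf A_{Z_j},\mathbf A_t]\neq0$. By (4), the ratio $g_{j+1}/g_j$ has sign $\sigma$. So it suffices to count the sign changes of $\psi_j=\phi_j/g_j$. If $\nu=1$, this sequence is constant.

Otherwise let $Z'_j=(Z_j\cap Z_{j+1})\cup\{t\}$. The linear functional
$$\mathbf v\mapsto\frac{\det[\mathbf A_{Z_{j+1}},\mathbf v]}{g_{j+1}}-\frac{\det[\mathbf A_{Z_j},\mathbf v]}{g_j}$$
vanishes on the $r$ independent columns indexed by $Z'_j$. Hence it equals $c_j\det[\mathbf A_{Z'_j},\mathbf v]$ for some $c_j$. Evaluating at column $a_{j+1}$ and using (4) gives
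$$\operatorname{sign}c_j=-\operatorname{sign}(g_j)\cdot\operatorname{sign}\frac{a_{j+1}-b_{J-j}}{a_{j+1}-t}.$$
The last factor does not depend on $j$. Therefore $c_j$ has the sign of $\sigma^j$, up to one global sign, and
$$\psi_{j+1}-\psi_j=c_j\det[\mathbf A_{Z'_j},\mathbf A\boldsymbol\alpha].$$
The sets $Z'_j$ have the form required in the lemma, with $Z\cup\{t\}$ and $J-1$ in place of $Z$ and $J$. By induction the differences $\psi_{j+1}-\psi_j$ have at most $\nu-2$ sign changes. So $\psi_j$ has at most $\nu-1$. □

The next lemma analyzes one round. Note that $S$ is fixed before the random choices of the round are made.

*Lemma 4.5:* Algorithm 2 returns a set $S$ with $|S|<p_0$ and a set $B$ of weight at most $2\bar w/L$. Suppose that $\mathbf D$ is TN and that $\mathbf z=\mathbf D\boldsymbol\alpha+\mathbf v$, where $\boldsymbol\alpha$ is supported in $T^*$ and $|T^*|\le k$. If
$$\|\mathbf z-\mathbf P_S\mathbf z\|_2>C_0\|\mathbf v\|_2, \tag{5}$$
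then $B$ meets $T^*$ with probability at least $1/2$.

*Proof:* Comparing $\mathcal J$ with the empty family gives $|H|\le2K|\mathcal J|$. Hence $|S|\le4LK$. A live interval has at least $2K$ columns, so it is unmarked and has weight at most $\bar w/L$. This proves the first sentence.

Assume (5). Then $\mathbf D\boldsymbol\alpha\notin V_H$, so $T^*$ meets a live interval. This settles the case $\ell\le2$. For $\ell\ge3$, let $\mathbf D_R$ denote the rows $R$ of $\mathbf D$ and put
$$\mathbf A=\mathbf F\mathbf D_R,\qquad\chi_i^*=\det[\mathbf A_{T_i},\mathbf A\boldsymbol\alpha].$$

*Step 1: the matrix $\mathbf A$ is admissible in Lemma 4.4.* A maximal minor of $\mathbf F$ is a positive Vandermonde determinant times an $r$-th divided difference of $\mathbf f$ at distinct integers. This divided difference equals $1/r!$ for $\binom jr$. For $\mathbf u$ its absolute value is at most $\sum_i1/(i!(r-i)!)=2^r/r!$. So all maximal minors of $\mathbf F$ are positive. The claim follows from Theorem 2.5(b) and the Cauchy–Binet formula.

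*Step 2: with probability at least $3/4$, every $\chi_i^*$ is nonzero and has the sign of $\chi_i$.* Partial pivoting produces a basis $\mathbf b_1,\ldots,\mathbf b_p$ of the range of $[\mathbf D_S,\mathbf z]$ with $\|\mathbf b_j\|_\infty=1$. Each $\mathbf b_j$ equals one at its own pivot row and zero at the earlier ones. If $\mathbf x=\sum_jc_j\mathbf b_j$, forward substitution gives $|c_j|\le2^{j-1}\|\mathbf x_R\|_\infty$. Therefore
$$\|\mathbf x\|_2\le2^p\sqrt d\,\|\mathbf x_R\|_\infty\qquad\text{for all }\mathbf x\in\operatorname{range}[\mathbf D_S,\mathbf z]. \tag{6}$$

In particular $\mathbf D_{R,T_i}$ has full column rank. Its minors are nonnegative, so $\det(\mathbf F_0\mathbf D_{R,T_i})>0$ by Cauchy–Binet. Let $\boldsymbol\Pi_i$ be the projection onto the range of $\mathbf D_{R,T_i}$ along $\ker\mathbf F_0$. Taking a Schur complement gives
$$\chi_i=\det(\mathbf F_0\mathbf D_{R,T_i})\,\langle\mathbf f,(\mathbf I-\boldsymbol\Pi_i)\mathbf z_R\rangle. \tag{7}$$
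The same formula holds for $\chi_i^*$, with $\mathbf z_R-\mathbf v_R$ in place of $\mathbf z_R$.

We now bound $\boldsymbol\Pi_i$ independently of $\mathbf D$. By Theorem 2.5(c), the vector $\mathbf x=\boldsymbol\Pi_i\mathbf v_R$ has $h\le r-1$ sign changes. Choose a polynomial $\pi$ with leading coefficient $\pm1$ and $h$ distinct half-integer roots in $[1,p]$, such that $\pi(j)x_j\ge0$ for all $j$. For $j=1,\ldots,p$ we have
$$h!/4^h\le|\pi(j)|\le p^h .$$
Since $\deg\pi<r$ and $\mathbf x-\mathbf v_R\in\ker\mathbf F_0$, we also have $\sum_j\pi(j)x_j=\sum_j\pi(j)(\mathbf v_R)_j$. Hence
$$\|\boldsymbol\Pi_i\mathbf v_R\|_1\le\frac{(4p)^h}{h!}\|\mathbf v_R\|_1\le\exp(4p)\|\mathbf v_R\|_1 .$$
Together with $\|\mathbf f\|_\infty\le2^p$, this yields
$$|\langle\mathbf f,(\mathbf I-\boldsymbol\Pi_i)\mathbf v_R\rangle|\le2^{p+1}\exp(4p)\sqrt p\,\|\mathbf v\|_2. \tag{8}$$

Next, $\boldsymbol\rho=(\mathbf I-\boldsymbol\Pi_i)\mathbf z_R$ does not depend on $\mathbf u$. It is the restriction to $R$ of a vector in $\mathbf z+V_S$. So (6) gives $\|\boldsymbol\rho\|_\infty\ge2^{-p}d^{-1/2}\|\mathbf z-\mathbf P_S\mathbf z\|_2$.

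Fix all random choices except one $u_j$ at which $|\rho_j|$ is largest. Its possible values are more than $2/(8L)$ apart. Thus all but at most one of them give
$$|\langle\mathbf f,\boldsymbol\rho\rangle|\ge\frac{2^{-r-1}}{8L}\|\boldsymbol\rho\|_\infty\ge\frac{\|\mathbf z-\mathbf P_S\mathbf z\|_2}{p\,4^p\sqrt d}, \tag{9}$$
where we used $r+1\le p$ and $8L\le p$. Since $\ell\le2L$, inequality (9) holds for all $i$ with probability at least $3/4$.

Finally, $2p^{3/2}8^p\exp(4p)\le\exp(7p)$. So (5) makes the right side of (9) larger than the right side of (8). By (7), this proves Step 2.

*Step 3: false sign changes are rare.* Let $\boldsymbol\alpha'$ be the restriction of $\boldsymbol\alpha$ to the live intervals. Since $\mathbf D(\boldsymbol\alpha-\boldsymbol\alpha')\in V_H$ and $H\subseteq T_i$, replacing $\boldsymbol\alpha$ by $\boldsymbol\alpha'$ changes no $\chi_i^*$. Put $\sigma_i=1$ for $i<\ell$ and $\sigma_\ell=-1$.

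Call $i$ *empty* if $I_i\cup I_{i+1}$ misses $T^*$. For an empty $i<\ell$, no support index of $\boldsymbol\alpha'$ lies between $I_i$ and $I_{i+1}$. If $\ell$ is empty, all of them lie between $I_1$ and $I_\ell$.

Fix an empty $i$ and all random choices other than $\xi_i$. Let $a_1,\ldots,a_K$ be the elements of $Q_i$ that follow its first $K-\xi_{i-1}$ elements. Let $b_1,\ldots,b_K$ be the elements of $Q_{i+1}$ that follow its first $\xi_{i+1}+1$ elements. In the notation of Lemma 4.4, with a fixed $Z$, the value $\xi_i=j$ gives $T_{i+1}=Z_j$ and $T_i=Z_{j+1}$. Hence
$$\Pr\{\sigma_i\chi_i^*\chi_{i+1}^*<0\}\le k/K .$$
The probability that this happens for some empty $i$ is at most $2Lk/K=1/4$.

On the event of Step 2, the index selected by the algorithm satisfies $\sigma_i\chi_i^*\chi_{i+1}^*<0$. For $i=\ell$ this holds because all the signs then agree. So with probability at least $1/2$ the selected index is not empty. □

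We turn to the second stage. A sparse signal may be far smaller than its individual terms. The next lemma regroups it into at most $k$ parts that do not cancel at all. Its proof is modeled on knot insertion for splines [21]. Here the windows are taken with $S=\emptyset$.

*Lemma 4.6:* Let $\mathbf D$ be TN and let $T=\{t_1<\dots<t_\nu\}$ be independent, with $\nu\le k$. Put $t_{\nu+1}=t_\nu$. Every $\mathbf x\in V_T$ can be written as
$$\mathbf x=\sum_{i=1}^\nu\mathbf x_i,\qquad\mathbf x_i\in V_{W_{t_i}\cup W_{t_{i+1}}},$$
where each entry of $\mathbf x_i$ lies between $0$ and the corresponding entry of $\mathbf x$. In particular $\sum_i\|\mathbf x_i\|_2^2\le\|\mathbf x\|_2^2$.

*Proof:* Write $\mathbf x=\mathbf D\boldsymbol\alpha$ with $\boldsymbol\alpha$ supported in $T$.

*Step 1: inserting one atom.* Suppose that $t_1<c<t_\nu$ and $\mathbf d_c\notin V_T$. Let $Y=(T\cup\{c\})\setminus\{t_1,t_\nu\}$, so that $|Y|=\nu-1$. We claim that, for some $\boldsymbol\beta\in\mathbb R^{\nu-1}$, the vector
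$$\mathbf x'=\alpha_{t_1}\mathbf d_{t_1}+\mathbf D_Y\boldsymbol\beta$$
lies entrywise between $\mathbf 0$ and $\mathbf x$.

By Theorem 2.5(b) we may assume that $\mathbf D$ is TP. Indeed, along an approximating sequence $\mathbf x'$ stays bounded, and so does $\boldsymbol\beta$ because $Y$ is independent. Each row imposes one convex constraint on $\boldsymbol\beta$. By Helly's theorem it suffices to satisfy any $\nu$ of these constraints. So assume that $\mathbf D$ has exactly $\nu$ rows.

The functional $\varphi(\mathbf v)=\det[\mathbf v,\mathbf D_Y]$ has kernel $V_Y$. We therefore need an $\mathbf x'$ between $\mathbf 0$ and $\mathbf x$ with $\varphi(\mathbf x')=\alpha_{t_1}\varphi(\mathbf d_{t_1})$. We have
$$\varphi(\mathbf x)=\alpha_{t_1}\varphi(\mathbf d_{t_1})+\alpha_{t_\nu}\varphi(\mathbf d_{t_\nu}), \tag{10}$$
where $\varphi(\mathbf d_{t_1})>0$ and $(-1)^{\nu-1}\varphi(\mathbf d_{t_\nu})>0$.

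If $\mathbf x$ is the $j$-th coordinate vector, Cramer's rule shows that its coefficients $\mathbf D_T^{-1}\mathbf x$ alternate in sign. The two terms in (10) then have the same sign. So the first equals $\theta_j\varphi(\mathbf x)$ for some $\theta_j\in[0,1]$. For general $\mathbf x$, linearity shows that $x'_j=\theta_jx_j$ has the required property. This proves the claim.

Thus $\boldsymbol\alpha$ splits into two vectors, supported in $Y\cup\{t_1\}$ and in $Y\cup\{t_\nu\}$, whose signals both lie between $\mathbf 0$ and $\mathbf x$. Both sets are independent, have $\nu$ elements, and have smaller diameter than $T$.

*Step 2: iterating.* Keep splitting the pieces for as long as Step 1 applies. The process ends because the diameters decrease. If Step 1 does not apply to a set with smallest element $a$, then the interval between its extreme elements spans at most $k$ dimensions. So the set lies in $W_a$. We obtain
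$$\boldsymbol\alpha=\sum_{a=t_1}^{t_\nu}\boldsymbol\alpha^{(a)},$$
where $\boldsymbol\alpha^{(a)}$ is supported in $W_a$. In each row, the signals $\mathbf D\boldsymbol\alpha^{(a)}$ have weakly the same sign and add up to $\mathbf x$.

*Step 3: regrouping.* For $i<\nu$ let $\boldsymbol\beta_i=\sum_{t_i\le a<t_{i+1}}\boldsymbol\alpha^{(a)}$, and let $\boldsymbol\beta_\nu=\boldsymbol\alpha^{(t_\nu)}$. For $i<\nu$, the vector $\boldsymbol\beta_i$ vanishes to the left of $t_i$ and to the right of $W_{t_{i+1}}$.

Consider an index $c$ with $\max W_{t_i}<c<t_{i+1}$. There $\alpha_c=0$, and every $\boldsymbol\alpha^{(a)}$ with $a<t_i$ or $a\ge t_{i+1}$ vanishes. So $\boldsymbol\beta_i$ vanishes at $c$ too. Hence $\boldsymbol\beta_i$ is supported in $W_{t_i}\cup W_{t_{i+1}}$, and we may take $\mathbf x_i=\mathbf D\boldsymbol\beta_i$. □

*Lemma 4.7:* Let $\mathbf D$ be TN, let $S$ be independent, and let $|T|\le k$. There are sets $U_1,\ldots,U_k$, each a union of two windows relative to $S$, such that
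$$\mathbf P_{S\cup T}-\mathbf P_S\preceq\sum_{i=1}^k(\mathbf P_{S\cup U_i}-\mathbf P_S). \tag{11}$$

*Proof:* The matrix $\mathbf G=\mathbf D^*\mathbf D$ is TN by Theorem 2.5(a). Let $\mathbf G'$ be the Gram matrix of the vectors
$$\mathbf d'_t=(-1)^{|\{j\in S:\,j>t\}|}(\mathbf I-\mathbf P_S)\mathbf d_t .$$
For index sets $X,Y$ of equal size that are disjoint from $S$, the Schur complement formula gives
$$\det\mathbf G'_{X,Y}=\det\mathbf G_{S\cup X,\,S\cup Y}\,/\,\det\mathbf G_{S,S}\ge0 .$$
The signs in $\mathbf d'_t$ account for sorting $S\cup X$ and $S\cup Y$. All other minors of $\mathbf G'$ vanish. By Theorem 2.5(d), the vectors $\mathbf d'_t$ are therefore isometric to the columns of a TN matrix. The windows of that matrix are the windows of $\mathbf D$ relative to $S$.

Apply Lemma 4.6 to a maximal subset of $T$ on which the $\mathbf d'_t$ are independent. Let the $U_i$ be the resulting pairs of windows, padded arbitrarily to $k$ pairs. Write $\boldsymbol\Delta_i=\mathbf P_{S\cup U_i}-\mathbf P_S$. For any $\mathbf g$, the vector $\mathbf x=(\mathbf P_{S\cup T}-\mathbf P_S)\mathbf g$ splits as $\sum_i\mathbf x_i$, with $\mathbf x_i$ in the range of $\boldsymbol\Delta_i$ and $\sum_i\|\mathbf x_i\|_2^2\le\|\mathbf x\|_2^2$. Hence
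$$\|\mathbf x\|_2^2=\sum_i\langle\boldsymbol\Delta_i\mathbf g,\mathbf x_i\rangle\le\Big(\sum_i\|\boldsymbol\Delta_i\mathbf g\|_2^2\Big)^{1/2}\|\mathbf x\|_2,$$
which is (11). □

*Proof of Theorem 4.1:* Let $T^*$ be an optimal support and put $\eta=\eta_k(\mathbf z)$. Call a round *good* if its candidate has error at most $C_0\eta$, or if its set $B$ meets $T^*$. By Lemma 4.5, each round is good with probability at least $1/2$, given the past. By Hoeffding's inequality, at least $N/4$ rounds are good with probability at least $1-\exp(-N/8)\ge1-\gamma$.

Suppose that this happens and that no candidate has error at most $C_0\eta$. Then some element of $T^*$ has its weight doubled at least $N/(4k)$ times. The total weight grows by a factor of at most $1+1/(8k)$ in each round. So
$$2^{N/(4k)}\le n\exp(N/(8k)).$$
This forces $N\le21k\ln n$, a contradiction. Thus the first stage ends with $|S|<p_0$ and
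$$\|\mathbf z-\mathbf P_S\mathbf z\|_2\le C_0\eta. \tag{12}$$

In the second stage let $E=\|\mathbf z-\mathbf P_S\mathbf z\|_2^2-\eta^2$. Then $E\le\|(\mathbf P_{S\cup T^*}-\mathbf P_S)\mathbf z\|_2^2$. By (11), the best pair of windows lowers $E$ by at least $E/k$, and it adds at most $2k$ atoms. Initially $E\le C_0^2\eta^2$, so at the end $E\le\epsilon\eta^2$. This gives (1) and (2).

Apart from the two combinatorial steps discussed in Section III, all operations are linear algebra on matrices of polynomial size. Their entries have polynomial bit length when the data are rational. □

*Proof of Theorem 4.2:* We follow the surrogate function argument of [1], [4]. Assume that the first $t$ projections all succeed, which has probability at least $1-t\gamma$. Consider one iteration, from $\hat{\mathbf x}$ to $\hat{\mathbf x}^+$. Put $h=\|\mathbf M(\hat{\mathbf x}-\mathbf x_0)\|_2$, define $h^+$ likewise, and let
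$$\Phi(\mathbf x)=\|\mathbf y-\mathbf M\mathbf x\|_2^2+\tfrac54\|\mathbf x-\hat{\mathbf x}\|_2^2-\|\mathbf M(\mathbf x-\hat{\mathbf x})\|_2^2 .$$
Up to an additive constant, $\Phi(\mathbf x)=\frac54\|\mathbf x-\mathbf g\|_2^2$. The $\mathbf D$-RIP and (1) give
$$\|\mathbf y-\mathbf M\hat{\mathbf x}^+\|_2^2\le\Phi(\hat{\mathbf x}^+)\le\Phi(\mathbf x_0)+\tfrac54\epsilon\|\mathbf g-\mathbf x_0\|_2^2 .$$
The $\mathbf D$-RIP also gives
$$\Phi(\mathbf x_0)\le\|\mathbf e\|_2^2+\tfrac23h^2,\qquad\|\mathbf g-\mathbf x_0\|_2\le\sqrt{4/3}\,(1+\sigma_{\mathbf M})(h+\|\mathbf e\|_2).$$
Taking square roots and using the triangle inequality,
$$h^+\le2\|\mathbf e\|_2+\sqrt{2/3}\,h+0.065(h+\|\mathbf e\|_2)\le0.9h+2.1\|\mathbf e\|_2 .$$
After $t$ iterations, $h\le0.9^t\|\mathbf M\mathbf x_0\|_2+21\|\mathbf e\|_2$. Applying the $\mathbf D$-RIP on both sides yields (3). □

*Proof of Corollary 4.3:* For $\mathbf z=\mathbf D\boldsymbol\alpha$ we have $\eta=0$, so (12) gives $\mathbf z\in V_S$. The union of $S$ and the support of $\boldsymbol\alpha$ has at most $d$ elements, and is therefore independent. Solving $\mathbf D_S\boldsymbol\beta=\mathbf z$ returns $\boldsymbol\alpha$. □

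## V. Separable Dictionaries and Exact Sparsity

Gaussian blurs of images and volumes, and tensor product splines, are Kronecker products of TN matrices. Such products need not be TN, but the method extends to them.

*Theorem 5.1:* Fix $q$, and let $\mathbf D=\mathbf D_1\otimes\dots\otimes\mathbf D_q$ have $d$ rows, where the factors are given and TN. A near optimal projection with constant $1+\epsilon$ and size
$$s=O\big(k^{q(q+1)}(k^3+\log(d/\epsilon))^q\big)$$
can be computed in polynomial time with probability at least $1-\gamma$. Theorem 4.2 holds for $\mathbf D$ with this projection and this $s$.

*Proof:* An optimal support lies in a grid $T_1^*\times\dots\times T_q^*$ with $|T_l^*|\le k$. Unfolding $\mathbf z$ along mode $l$ gives a matrix $\mathbf Z=\mathbf D_l\mathbf X+\mathbf E$. Here $\mathbf X$ vanishes outside the rows $T_l^*$, and $\|\mathbf E\|_F=\eta=\eta_k(\mathbf z)$.

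Run the first stage for $\mathbf D_l$ with failure probability $\gamma/q$. In each round, once $S$ is chosen, use as input the column of $\mathbf Z$ that is farthest from $V_S$. If
$$\|(\mathbf I-\mathbf P_S)\mathbf Z\|_F>\sqrt d\,\exp(7p_0)\,\eta=C_0\eta,$$
then this column satisfies (5) for $\mathbf D_l$. So Lemma 4.5 applies, with the same set $T_l^*$ in every round. As in the proof of (12), the candidate $S_l$ with the least Frobenius error has error at most $C_0\eta$. Summing over the modes, the grid $S_1\times\dots\times S_q$ has squared error at most $qC_0^2\eta^2$.

In the second stage, add a pair of windows to every $S_l$ at once, choosing the best $q$-tuple of pairs. Expanding the tensor product and applying (11) in each factor gives
$$\bigotimes_l\mathbf P_{S_l\cup T_l^*}-\bigotimes_l\mathbf P_{S_l}\preceq\sum_{i_1,\ldots,i_q=1}^k\Big(\bigotimes_l\mathbf P_{S_l\cup U_{l,i_l}}-\bigotimes_l\mathbf P_{S_l}\Big).$$
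So each step removes at least a fraction $k^{-q}$ of the excess squared error. Hence $\lceil k^q\ln(qC_0^2/\epsilon)\rceil$ steps suffice, and each adds at most $2k$ atoms to each $S_l$. The proof of Theorem 4.2 uses only Definition 2.2 and the $\mathbf D$-RIP, so it is unchanged. □

The enlargement of the support cannot be dropped altogether. The following reduction is a standard one for Reed–Solomon codes [22].

*Proposition 5.2:* For any finite $C_k$, computing a near optimal projection of size $s=k$ is NP-hard, even for TP dictionaries.

*Proof:* Given integers $0<\lambda_1<\dots<\lambda_n$ and $\beta$, let $\mathbf d_j=(1,\lambda_j,\ldots,\lambda_j^k)^*$ and $\mathbf z=(0,\ldots,0,1,\beta)^*$. This dictionary is TP. For $|T|=k$, the coefficient vector of $\prod_{j\in T}(x-\lambda_j)$ spans $V_T^\perp$. Thus $\mathbf z\in V_T$ exactly when $\sum_{j\in T}\lambda_j=\beta$. A projection satisfying (1) with $s=k$ therefore decides the subset sum problem with prescribed cardinality. □

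## VI. Conclusion

For totally nonnegative dictionaries, and for Kronecker products of a fixed number of them, the projection that SSIHT assumes can be computed in randomized polynomial time once the support may grow polynomially. Stable signal recovery then follows from the $\mathbf D$-RIP of the enlarged order, whatever the coherence of the dictionary.

The result is theoretical. The constants are large, we report no experiments, and we do not know whether $k^5$ can be replaced by $O(k)$. Oscillatory dictionaries such as the overcomplete DFT are not covered.

## References

[1] R. Giryes and M. Elad, "Iterative hard thresholding with near optimal projection for signal recovery," in *Proc. SampTA*, 2013.

[2] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

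[4] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] R. Giryes and D. Needell, "Greedy signal space methods for incoherence and beyond," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[6] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[8] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[9] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[11] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

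[12] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012.

[13] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation," *Inf. Inference*, vol. 7, 2018.

[14] B. Bernstein and C. Fernandez-Granda, "Deconvolution of point sources: A sampling theorem and robustness guarantees," *Comm. Pure Appl. Math.*, vol. 72, 2019.

[15] T. Peter and G. Plonka, "A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators," *Inverse Problems*, vol. 29, 2013.

[16] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. FOCS*, 2016.

[17] S. Karlin, *Total Positivity*, vol. I. Stanford Univ. Press, 1968.

[18] T. Ando, "Totally positive matrices," *Linear Algebra Appl.*, vol. 90, 1987.

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

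[20] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[21] W. Boehm, "Inserting new knots into B-spline curves," *Computer-Aided Design*, vol. 12, 1980.

[22] Q. Cheng and E. Murray, "On deciding deep holes of Reed–Solomon codes," in *Proc. TAMC*, 2007.
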